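# The Minimax Budget of Factorial Experiments with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that runs $m$ overlapping tests with $d$ variants each must choose among $d^m$ launch configurations. We determine how the traffic needed for this choice grows with $m$. The mean outcome is a CP tensor of fixed rank $R\ge2$, whose components are nonnegative and have a bounded peak-to-average ratio. Up to logarithmic factors, an $\varepsilon$-optimal configuration costs $m^2/\varepsilon^2$ users when the components have nonnegative weights, as customer segments do. It costs $m^R/\varepsilon^2$ users when the weights may have either sign. In both cases it costs $m^{2R-1}/\varepsilon^2$ users when assignments are fixed in advance. We prove matching upper and lower bounds, with no condition on singular values, gaps or separation between components. The first rate is that of an experiment with no interactions, and we attain it in polynomial time with $O(\log m)$ batches.

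**Keywords:** factorial experiments; adaptive design; CP decomposition; simple regret; minimax rates

## 1. Introduction

Concurrent A/B tests share users, and their effects need not add up. Wen, Chen, Sun and Zhang (2026) propose to treat such tests as one factorial experiment, to model its mean outcome as a low-rank tensor, and to judge a design by the value of the configuration it recommends. Their aim is to search an exponentially large space with a budget comparable to the number of model parameters.

Their guarantees leave this aim open when there are many factors. The guarantees assume a completion bound on every pruned subtensor, and the known results supporting that bound need well over $d^{m/2}$ observations. For a hundred two-variant tests, that is $2^{50}$ users. Their simulations also favor an adaptive design over a one-shot design, but no theorem separates the two. This leads to our question:

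> *How much traffic does policy selection require as the number of factors grows, and how much of it does adaptivity save?*

We answer it in the CP model of their Section 2.2, with nonnegative components of bounded lift. The table gives the minimax budget for simple regret $\varepsilon$, up to logarithms and constants that do not depend on $m$ or $\varepsilon$.

| | Adaptive | One-shot |
|---|---|---|
| $R$ segments (nonnegative weights) | $m^2/\varepsilon^2$ | $m^{2R-1}/\varepsilon^2$ |
| $R$ signed components | $m^R/\varepsilon^2$ | $m^{2R-1}/\varepsilon^2$ |

The paper makes four contributions.

First, interactions caused by customer heterogeneity do not change the exponent of the budget. A mixture of $R$ segments can have interactions of every order, and all its main effects can vanish. It can still be optimized globally at the rate $m^2/\varepsilon^2$ that a single segment requires.

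Second, we determine the value of adaptivity. It saves a factor $m^{2R-3}$ for segments and $m^{R-1}$ for signed components, against every one-shot design.

Third, parameter counts do not determine the budget. Both classes have $\Theta(m)$ parameters, yet their adaptive budgets differ by a factor $m^{R-2}$.

Fourth, we give a procedure that learns a low-rank $s$-linear form uniformly on the cube from about $m^s/\varepsilon^2$ noisy evaluations, whatever its spectrum.

### 1.1. Relationship to Closely Related Literature

Structured sampling reduces the cost of tensor completion to nearly linear in $d$ (Krishnamurthy and Singh 2013; Zhang 2019; Luo et al. 2026). That work concerns many levels and few factors. We study the opposite regime. For many binary factors, van Doornmalen et al. (2026) determine the sup-norm sample complexity of low-degree and of sparse polynomials. Our responses need be neither. Recovery of ridge functions from queries is studied by Fornasier et al. (2012) and Doerr and Mayer (2021).

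The closest bandit results are on the Euclidean ball. For the reward $(\theta^\top x)^2$ in dimension $m$, Lattimore and Hao (2021) show that about $m^2/\varepsilon^2$ adaptive samples suffice, while non-adaptive designs need $m^3/\varepsilon^2$. These are our exponents at $R=2$. Huang et al. (2021) obtain dimension dependence $m^s$ for homogeneous polynomials of degree $s$ with orthonormal components, using noisy power iteration. Our actions are discrete, all degrees occur together, and the components may nearly coincide. Maiti et al. (2026) study the value of adaptivity in linear bandits.

The role of order $2R-1$ is known from mixture identification (Rabani et al. 2014; Chen and Moitra 2019; Gordon and Schulman 2022). Lemma 1 is a quantitative form of that principle, and our one-shot lower bound uses the usual moment-matching construction. Doss et al. (2023) use second moments to find a subspace before estimating higher moments of Gaussian mixtures.

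We also borrow several tools:

- grouping and splitting of factors (Watson 1961; Bettonvil and Kleijnen 1997);
- barycentric spanners (Awerbuch and Kleinberg 2008) and cross approximation (Goreinov et al. 1997);
- norm-constrained linear programs in place of pseudoinverses, as in Golowich et al. (2025);
- the leave-one-out sampling argument of Cohen et al. (2015);
- thresholding of residuals after factors are removed (Fan et al. 2013);
- enumeration of a few parameters followed by a linear solve (Feldman et al. 2008).

## 2. Our Solution: Bifurcate and Then Anchor

### 2.1. Low-Rank Structure: From Segments to Interactions

A configuration is a vector $x\in[d]^m$. An *index* $u=(k,i)$ names level $i$ of factor $k$ and has a loading vector $a_u\in\mathbb R^R$. The mean outcome is
$$
T(x)=\sum_{\ell=1}^R w_\ell P_\ell(x),\qquad P_\ell(x)=\prod_{k=1}^m\bigl(1+a_{(k,x_k),\ell}\bigr). \tag{1}
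$$
When $w\ge0$, the population consists of $R$ unobserved segments, and effects multiply within each segment.

Products of vectors are taken coordinatewise. Write
$$
\langle b\rangle=\sum_\ell w_\ell b_\ell,\qquad a(z)=\sum_u z_ua_u,\qquad a_S=\prod_{u\in S}a_u,\qquad F_S=\langle a_S\rangle .
$$
For a set $S$ of indices from distinct factors, $F_S$ is the usual factorial interaction effect. Put $q=2R-1$, and let $\mathcal S$ consist of all such sets with $0\le|S|\le q$. We identify a set of factors with the set of its indices.

### 2.2. Sampling Model and Decision Objective

A user assigned to $x$ yields $Y=T(x)+\xi$. After $N$ users, the design recommends $\hat x$ and incurs simple regret
$$
\mathrm{SReg}_N=\mathbb E\bigl[\max_xT(x)-T(\hat x)\bigr].
$$
A design is *one-shot* if all assignments are chosen, possibly at random, before any outcome is seen.

The three exponents have a common source. A random configuration has correlation about $m^{-1/2}$ with a hidden pattern of good levels. Interactions of order $j$ along that pattern therefore take about $m^j$ users to detect. An adaptive design pays for the first order at which the pattern must appear, which is $2$ for nonnegative weights and $R$ for signed weights. A one-shot design pays for the last order that can affect the decision, which is $2R-1$.

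## 3. Algorithm

Throughout, $d\ge2$, $R\ge2$ and a lift bound $K>1$ are fixed, and the assumptions of Section 4.1 hold. The letters $c,C$ denote positive constants depending only on $(d,R,K)$. The notation $\widetilde O$ hides such constants and powers of $\log(m/(\varepsilon\delta))$, where $\varepsilon,\delta\in(0,1/2)$.

The *cube* is the unit $\ell_\infty$ ball. For a multilinear form $A$, let $\|A\|$ be its maximum over arguments in the cube. Its *unfolding* in slot $g$ is the linear map $z\mapsto A(\cdot,\dots,z,\dots,\cdot)$. For a matrix, $\|\Gamma\|_\infty$ is the largest absolute row sum.

### 3.1. Two-stage design: bifurcation stage and anchor stage

The design rests on three lemmas, proved in Section EC.3.

**Lemma 1 (Low orders suffice).**

(i) For $b_1,\dots,b_s\in\mathbb R^n$ there are scalars $c_U$ with
$$
\prod_{k=1}^sb_k=\sum_{U\subseteq[s],\,|U|<n}c_U\prod_{k\in U}b_k,\qquad |c_U|\le\prod_{k\notin U}2\|b_k\|_\infty .
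$$

(ii) Let $T,T'$ have the form (1), with arbitrary real weights and loadings such that $\sum_u\|a_u\|_\infty\le B$ and $\sum_u\|a'_u\|_\infty\le B$. Then
$$
\|T-T'\|_\infty\le e^{4B}\sum_{S\in\mathcal S}|F_S-F'_S| .
$$

Next, tilting the assignment probabilities lets us measure many interactions in aggregate. Define $\chi_{(k,i)}(x)=d\,\mathbf 1\{x_k=i\}-1$ and $\chi_S=\prod_{u\in S}\chi_u$.

**Lemma 2 (Probes).** Let $z_1,\dots,z_s$, with $s\le q$, lie in the cube and be supported on disjoint factor sets $G_1,\dots,G_s$. For each $\tau\in(0,1)$ there is a random assignment $x$ and a known random weight $W$, with $|W|\le C\log^s(2/\tau)$, such that
$$
\bigl|\mathbb E[WY\chi_S(x)]-\langle a(z_1)\cdots a(z_s)\,a_S\rangle\bigr|\le\tau
$$
for every $S\in\mathcal S$ that avoids $G_1\cup\dots\cup G_s$.

By Hoeffding's inequality, one probe estimates all these quantities to accuracy $2\tau$ with $\tau^{-2}$ users, up to logarithmic factors.

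**Lemma 3 (Anchors).** For a linear map $v$ of rank at most $D$ on $\mathbb R^n$, there are $Z\in[-1,1]^{n\times D}$ and $\Gamma\in\mathbb R^{D\times n}$ with $v=vZ\Gamma$ and $\|\Gamma\|_\infty\le1$. Consequently, if all unfoldings of an $s$-linear form $A$ have rank at most $D$, then the absolute entries of $A$ sum to at most $D^s\|A\|$.

We call the columns of $Z$ *anchors* for $v$.

Stage I learns the pairwise interactions between two random halves of the factors. It starts with all factors merged into one randomly signed block and halves the blocks in each batch. Stage II uses the result to choose anchors, and measures the higher interactions against them.

### 3.2. Two-stage algorithm

We state Stage I for a general form
$$
A(z_1,\dots,z_s)=\langle a(z_1|_{G_1})\cdots a(z_s|_{G_s})\rangle,\qquad 2\le s\le R, \tag{2}
$$
with disjoint factor sets $G_g$. Its unfoldings have rank at most $R$.

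Pad the index set to size $2^L<2md$. Draw $h=\lceil C\log(m/\delta)\rceil$ independent uniform sign vectors $\zeta^1,\dots,\zeta^h$. For $0\le j\le L$, split the indices into $2^j$ equal dyadic blocks $I$ and define
$$
(\Phi_jy)_{b,I}=\frac1h\sum_{u\in I}\zeta^b_uy_u .
$$
Let $\Phi_{L+1}$ be the identity, and put $A_j=A(\Phi_j^\top\cdot,\dots,\Phi_j^\top\cdot)$.

Each $\Phi_j^\top$ maps the cube into the cube, so $A_j$ can be probed. There is also a linear map $\iota_j$ with $\|\iota_j\|_\infty\le1$ and $\Phi_j^\top\iota_j=\Phi_{j-1}^\top$. For $j\le L$ it copies each coordinate to the two child blocks, and $\iota_{L+1}=\Phi_L^\top$.

**Algorithm 1 (Bifurcation).** Set $\tau=c\,\varepsilon m^{-s/2}$.

1. Estimate each entry of $A_0$ to accuracy $\tau/h^s$. Truncate to multilinear rank $R$ by higher-order SVD to obtain $\hat A_0$.
2. For $j=1,\dots,L+1$:
   - For each slot $g$, take $R$ anchors for that unfolding of $\hat A_{j-1}$. Apply $\iota_j$ to them to obtain $Z_g$.
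   - For each $g$ and each choice of anchors in the other slots, estimate the resulting vector (fiber) $f$ of $A_j$ to accuracy $\tau/h$ in every coordinate.
   - Choose $\hat\Gamma_g$ to minimize $\max_f\|(I-Z_g\Gamma)^\top\hat f\|_1$ subject to $\|\Gamma\|_\infty\le12R^2$. The maximum is over the slot-$g$ fibers.
   - Estimate the core $A_j(Z_1\cdot,\dots,Z_s\cdot)$ by applying $Z_1^\top$ to the estimated slot-1 fibers. Let $\hat A_j(z_1,\dots,z_s)$ be this estimated core evaluated at $(\hat\Gamma_1z_1,\dots,\hat\Gamma_sz_s)$.
3. Return $\hat A=\hat A_{L+1}$, restricted to $G_1\times\dots\times G_s$.

For a linear map $v$ and a factor set $G$, define
$$
\gamma_u(v,G)=\min\{\|z\|_\infty: z\text{ is supported on }G,\ vz=ve_u\}\in[0,\infty].
$$

**Algorithm 2 (Two-stage algorithm).** Set $C_0=800dR$ and $p=1/(100q(C_0+q))$. Run an odd number, about $C\log(m/\delta)$, of independent trials of steps 1–3 in parallel.

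1. *Stage I.* Place each factor independently and uniformly in $H$ or $H'$. Use Algorithm 1 to estimate the bilinear form $M=(\langle a_ua_{u'}\rangle)_{u\in H,u'\in H'}$ to accuracy $\varepsilon$, with failure probability $0.01$. Define $v(z)=(\hat M^\top z_H,\hat Mz_{H'})$, which has rank at most $2R$.

2. *Anchors.* Independently place each factor in one of $G_1,\dots,G_q$, with probability $p$ each, and otherwise in $G_0$. For $g\ge1$, let $Z_g$ hold $2R$ anchors for $v$ restricted to $G_g$. If $\gamma_u(v,G_g)\le1$, use Lemma 3 to choose $c^g_u\in\mathbb R^{2R}$ with
$$
vZ_gc^g_u=ve_u,\qquad\|c^g_u\|_\infty\le\gamma_u(v,G_g).
$$
Otherwise put $c^g_u=0$. Write $\theta^g_i=a(Z_ge_i)$ and $r^g_u=a_u-\sum_ic^g_{u,i}\theta^g_i$.

3. *Stage II.* For $S=\{u_1,\dots,u_s\}\in\mathcal S$ inside $G_0$, listed in factor order, expand
$$
F_S=\sum_{U\subseteq[s]}\ \sum_{i\in[2R]^{[s]\setminus U}}\Bigl(\prod_{g\in[s]\setminus U}c^g_{u_g,i_g}\Bigr)\,Q,\qquad 
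Q=\Bigl\langle\prod_{g\in U}r^g_{u_g}\prod_{g\in[s]\setminus U}\theta^g_{i_g}\Bigr\rangle . \tag{3}
$$
Use probes to obtain estimates $\tilde Q$ of all the $Q$ to accuracy $\varepsilon/m$. Substitute $\hat Q=\operatorname{sign}(\tilde Q)(|\tilde Q|-\varepsilon/m)_+$ into (3). For other $S$, the trial reports zero.

4. *Selection.* Let $\hat F_S$ be the median over trials. Fit a tensor $\hat T$ of the form (1) to $(\hat F_S)_{S\in\mathcal S}$ in $\ell_1$ distance, and recommend a near-maximizer of $\hat T$. Section EC.2.1 specifies both computations.

## 4. Theoretical Results

### 4.1. Assumptions

**Assumption 1 (Low rank and bounded lift).** The tensor has the form (1) with $\sum_\ell|w_\ell|\le1$. The loadings satisfy $a_{u,\ell}\ge-1$ and $\sum_ia_{(k,i),\ell}=0$, so each $P_\ell$ is nonnegative with average one. Finally, $\max_xP_\ell(x)\le K$ for each $\ell$.

We write $\mathcal C^\pm$ for this class and $\mathcal C^+$ for the subclass with $w\ge0$.

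**Assumption 2 (Noise).** Each user's outcome is a fresh draw from a distribution determined by the assignment $x$. The noise $Y-T(x)$ is centered and $1$-sub-Gaussian.

**Remark 1 (Meaning of the lift bound).** The bound holds whenever each segment's conversion probability averages at least $1/K$. It is also an incoherence condition: the product of the $m$ mode incoherences of $P_\ell$ lies between $\max P_\ell$ and $(\max P_\ell)^2$. Some such condition is needed, because the indicator of one configuration has rank one.

Put $b_k=\max_ia_{(k,i),\ell}\in[0,d-1]$. Then $\log(1+b_k)\ge b_k/d$ and $\sum_i|a_{(k,i),\ell}|\le2db_k$. Hence
$$
\sum_u\|a_u\|_\infty\le B:=2Rd^2\log K. \tag{4}
$$

### 4.2. Simple regret guarantees

#### 4.2.1. Achievable Performance

**Theorem 1 (Segments).** For $T\in\mathcal C^+$, Algorithm 2, with its accuracy parameter rescaled by a logarithmic factor, uses $\widetilde O(m^2/\varepsilon^2)$ users in $O(\log m)$ batches. With probability at least $1-\delta$,
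$$
\|\hat T-T\|_\infty\le\varepsilon\qquad\text{and}\qquad T(\hat x)\ge\max_xT(x)-\varepsilon .
$$
Its running time is polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$.

The proof is in Section EC.2.1. The first inequality gives a simultaneous confidence band for all $d^m$ configurations.

**Theorem 2 (Signed weights and one-shot designs).** For $T\in\mathcal C^\pm$, the same two inequalities can be achieved with probability at least $1-\delta$:

(i) by an adaptive design with $\widetilde O(m^R/\varepsilon^2)$ users and $O(\log m)$ batches;

(ii) by uniform randomization of $\widetilde O(m^{2R-1}/\varepsilon^2)$ users.

The proof is in Section EC.2.2.

#### 4.2.2. Unavoidable Regret

**Theorem 3 (Lower bounds).** Let the noise be standard Gaussian, and let $m\ge C$ and $N\ge1$.

(i) Every design has $\sup_{\mathcal C^+}\mathrm{SReg}_N\ge c\min\{1,\sqrt{m^2/N}\}$.

(ii) Every design has $\sup_{\mathcal C^\pm}\mathrm{SReg}_N\ge c\min\{1,\sqrt{m^R/N}\}$.

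(iii) Every one-shot design has $\sup_{\mathcal C^+}\mathrm{SReg}_N\ge c\min\{1,\sqrt{m^{2R-1}/N}\}$.

The proof is in Section EC.2.3. Regret never exceeds $2K$, and $\mathcal C^+\subset\mathcal C^\pm$. Taking $\delta=\varepsilon$ in Theorems 1 and 2 therefore gives the full characterization.

**Corollary 1.** For standard Gaussian noise and $m\ge C$, the minimax simple regret equals $\min\{1,\sqrt{m^\nu/N}\}$ up to constants and powers of $\log(mN)$. Here $\nu=2$ for adaptive designs on $\mathcal C^+$, $\nu=R$ for adaptive designs on $\mathcal C^\pm$, and $\nu=2R-1$ for one-shot designs on either class.

## 5. Implementation in Practice

One follow-up experiment already removes the dependence of the exponent on $R$. Stage I can be replaced by the uniform-randomization estimate in Section EC.2.2, with $s=2$. Two batches then suffice on $\mathcal C^+$ with $\widetilde O(m^3/\varepsilon^2)$ users.

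Level elimination cannot provide this gain for two-variant tests. One round of the halving rule of Wen et al. leaves a single configuration. Their procedure, which is intended for factors with many levels, is then one-shot and subject to Theorem 3(iii).

Our results determine rates. The constants and the degree of the running time grow quickly with the fixed parameters, and we report no numerical evaluation. The designs need upper bounds on $R$ and $K$ and assume that (1) holds exactly. We claim polynomial time only for Theorem 1.

# Electronic Companion

Section EC.1 analyzes Algorithm 1. Section EC.2 proves the theorems, and Section EC.3 proves the lemmas.

## EC.1. The Bifurcation Guarantee

**Proposition 1.** For a form (2), Algorithm 1 uses $\widetilde O(m^s/\varepsilon^2)$ users in $L+2$ batches and runs in polynomial time. Its output has unfolding ranks at most $R$, and $\|\hat A-A\|\le\varepsilon$ with probability at least $1-\delta$.

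**Proof sketch.** A direct induction loses a constant factor at each level, and hence a power of $m$ overall. We show that the inherited error disappears whenever the spectrum has a gap just above it. Relative to the noise, the spectrum essentially only decreases with the level. So the gap we use has to be replaced at most $sR$ times.

**Proof.** To estimate a fiber, put a fresh uniform sign vector $\omega$ in its free slot, probe, and multiply the result by $\omega$. This estimates all coordinates at once. Each level $j\ge1$ has $sR^{s-1}$ fibers, and level zero has $h^s$ entries. Thus $\widetilde O(\tau^{-2})$ users make all measurements accurate with probability at least $1-\delta/2$. A level-$j$ fiber has at most $h2^j$ coordinates. Since $s\ge2$,
$$
\|\hat f-f\|_1\le\varphi_j:=\tau2^{sj/2}. \tag{5}
$$

The computations are SVDs, linear programs and applications of Lemma 3. Below, the constants $C$ do not depend on two further constants $C_1,C_2$, which we choose at the end.

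*Step 1: comparing levels.* Let $V_g$ be the span of all slot-$g$ fibers of $A$, so $\dim V_g\le R$. For a unit vector $y$, the variable $|\zeta^\top y|$ is sub-Gaussian, and Khintchine's inequality puts its mean in $[2^{-1/2},1]$. Apply Hoeffding's inequality on a $1/100$-net of the unit sphere of each restriction of $V_g$ to a block. With probability at least $1-\delta/2$,
$$
\tfrac12\|y_I\|_2\le\frac1h\sum_b\Bigl|\sum_{u\in I}\zeta^b_uy_u\Bigr|\le2\|y_I\|_2
$$
for all $g$, all $y\in V_g$ and all dyadic blocks $I$. Summing over blocks and using Cauchy–Schwarz gives
$$
\|\Phi_jy\|_1\le4\cdot2^{(j-i)/2}\|\Phi_iy\|_1\qquad(y\in V_g,\ i\le j\le L+1).
$$

By Hahn–Banach, each $z$ in the level-$j$ cube therefore has a level-$i$ representative $z'$ with $\|z'\|_\infty\le4\cdot2^{(j-i)/2}$ and $\Phi_j^\top z-\Phi_i^\top z'\perp V_g$. Choose such representatives for the anchors of the map that projects $\Phi_j^\top z$ onto $V_g$. Lemma 3 then gives a linear map $\Lambda_g$ with
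$$
\|\Lambda_g\|_\infty\le4R\,2^{(j-i)/2},\qquad \Phi_j^\top z-\Phi_i^\top\Lambda_gz\perp V_g\quad\text{for all }z. \tag{6}
$$
In particular, $A_j=A_i(\Lambda_1\cdot,\dots,\Lambda_s\cdot)$.

*Step 2: a sequence of gaps.* Let $M^g_j$ be the slot-$g$ unfolding of $A_j$. We view it as an operator from $\ell_\infty$ to forms with the norm $\|\cdot\|$. Let $\alpha^{g,j}_\rho$ be its distance from the operators of rank at most $\rho$, so $\alpha^{g,j}_R=0$. Put
$$
\beta^{g,j}_\rho=\min_{i\le j}\alpha^{g,i}_\rho/\varphi_i .
$$
These numbers are nonincreasing in $j$, and (6) gives
$$
\beta^{g,j}_\rho\le\alpha^{g,j}_\rho/\varphi_j\le(4R)^s\beta^{g,j}_\rho. \tag{7}
$$

Set $t_{-1}=0$. Let $t_j$ be the least integer $t\ge t_{j-1}$ for which none of the $sR$ numbers $\beta^{g,j}_\rho$, $0\le\rho<R$, lies in $(C_2^t,C_2^{t+1}]$. Each unit increase of $t$ carries the threshold past at least one of these numbers, which never exceeds the threshold again. Hence $t_j\le sR$.

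Define the nondecreasing sequence $\eta_j=C_2^{t_j}\varphi_j$. We prove by induction that
$$
\|\hat A_j-A_j\|\le C_1\eta_j. \tag{8}
$$
For $j=0$, truncated higher-order SVD has Frobenius error at most $\sqrt s$ times the best possible (De Lathauwer et al. 2000). Therefore
$$
\|\hat A_0-A_0\|\le h^{s/2}\|\hat A_0-A_0\|_F\le(1+\sqrt s)\tau.
$$

*Step 3: removing the inherited error.* Assume (8) at level $j-1$. Fix $g$ and write $M=M^g_j$. Let $(Z,\Gamma)$ be the pair from Lemma 3 used for $\hat A_{j-1}$, so $Z_g=\iota_jZ$. Then
$$
\|M^g_{j-1}(I-Z\Gamma)\|\le(1+R)C_1\eta_{j-1}.
$$
By (6) with $i=j-1$, the matrix $\Gamma'=\Gamma\Lambda_g$ satisfies
$$
\|\Gamma'\|_\infty\le6R,\qquad\|M(I-Z_g\Gamma')\|\le CC_1\eta_j. \tag{9}
$$
We claim that, for $C_2$ large in terms of $C_1$, some $\Gamma^*_g$ satisfies a bound free of $C_1$:
$$
\|\Gamma_g^*\|_\infty\le12R^2,\qquad\|M(I-Z_g\Gamma_g^*)\|\le C\eta_j. \tag{10}
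$$

Let $\rho\le R$ be least with $\beta^{g,j}_\rho\le C_2^{t_j}$. Let $M^\circ$ be a best approximation to $M$ of rank at most $\rho$. By (7), $\|M-M^\circ\|\le C\eta_j$. If $\rho=0$, take $\Gamma_g^*=0$. Otherwise the gap gives $\alpha^{g,j}_{\rho-1}>C_2\eta_j$. So $M^\circ$ is at distance at least $b=(C_2-C)\eta_j$ from every operator of rank below $\rho$.

The body $\mathcal K=M^\circ(\text{cube})$ then contains the ball of radius $b$ in the range of $M^\circ$. If it did not, some norm-one functional $\psi$ on that range would have $\max_{\mathcal K}|\psi|<b$. Take a unit vector $e$ in the range with $\psi(e)=1$. The operator $M^\circ-e\,\psi M^\circ$ would have rank below $\rho$ and distance less than $b$ from $M^\circ$, a contradiction.

By (9), $\|M^\circ(I-Z_g\Gamma')\|\le C(C_1+1)\eta_j\le b/2$ once $C_2$ is large. This operator takes values in the range of $M^\circ$. Thus
$$
\mathcal K\subseteq\mathcal D+\tfrac12\mathcal K,\qquad\mathcal D=M^\circ Z_g[-6R,6R]^R .
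$$
Iterating gives $\mathcal K\subseteq2\mathcal D$. Apply this inclusion to the images of the $R$ anchors of $M^\circ$. Lemma 3 yields $\Gamma_g^*$ with $\|\Gamma_g^*\|_\infty\le12R^2$ and $M^\circ=M^\circ Z_g\Gamma_g^*$. Since $\|I-Z_g\Gamma_g^*\|_\infty\le1+12R^3$, this proves (10).

*Step 4: the new estimate.* The matrix $\Gamma^*_g$ is feasible in the linear program. By (5) and (10), every true slot-$g$ anchor fiber satisfies
$$
\|(I-Z_g\hat\Gamma_g)^\top f\|_1\le C\eta_j.
$$

Evaluate $A_j$ at $(I-Z_g\hat\Gamma_g)z_g$ in slot $g$ and at $z_{g'}$ in each other slot, with all the $z$'s in the cube. Replace the other arguments one at a time by $Z_{g'}\Gamma^*_{g'}z_{g'}$. By (10), each replacement changes the value by at most $C\eta_j$. What remains is a bounded combination of the numbers $f^\top(I-Z_g\hat\Gamma_g)z_g$. Therefore
$$
\|M^g_j(I-Z_g\hat\Gamma_g)\|\le C\eta_j\qquad\text{for every }g.
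$$

Telescoping over the slots gives
$$
\|A_j-A_j(Z_1\hat\Gamma_1\cdot,\dots,Z_s\hat\Gamma_s\cdot)\|\le C\eta_j .
$$
Each core entry is estimated within $\varphi_j$, so $\|\hat A_j-A_j\|\le C\eta_j$. Choose $C_1$ larger than this last constant and than $1+\sqrt s$, and then choose $C_2$. This proves (8).

Finally, $C_1\eta_{L+1}\le C_1C_2^{sR}(4md)^{s/2}\tau\le\varepsilon$ when the constant in $\tau$ is small enough. ∎

## EC.2. Proofs of the Theorems

### EC.2.1. Proof of Theorem 1

**Proof sketch.** For $w\ge0$, the pairwise interactions are entries of a Gram matrix. Its diagonal is unobserved, but Stage I controls it outside a bounded set of indices. The residuals $r^g_u$ then have total size $O(\sqrt\varepsilon)$ outside a bounded set. Terms of (3) with two such residuals contribute $O(\varepsilon)$, and only $O(m)$ other values of $Q$ remain. Thresholding exploits this without knowing the exceptional indices.

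**Lemma 4 (Random factors represent the rest).** Let $v$ have rank at most $D$, and let $G$ contain each factor independently with probability $p$. Then
$$
\mathbb E\sum_u\min\{1,\gamma_u(v,G)\}\le2dD/p.
$$

*Step 1: good trials.* Regard $a$ as the linear map $z\mapsto a(z)$, and put
$$
J=\{u:\gamma_u(a,H)>1\text{ or }\gamma_u(a,H')>1\}.
$$
Call a trial *good* if the following hold.

- (a) $\sum_u\bigl(\min\{1,\gamma_u(a,H)\}+\min\{1,\gamma_u(a,H')\}\bigr)\le C_0$. In particular, $|J|\le C_0$.
- (b) $\|\hat M-M\|\le\varepsilon$.
- (c) $J\subseteq G_0$.
- (d) $\sum_{g=1}^q\sum_u\min\{1,\gamma_u(v,G_g)\}\le400qdR/p$.
- (e) Every $\tilde Q$ is within $\varepsilon/m$ of $Q$.

By Lemma 4 and Markov's inequality, (a) and (d) each fail with probability at most $0.01$. For (d), we use that the sets $G_g$ are independent of $v$. Proposition 1 gives the same bound for (b). Given (a), event (c) fails with probability at most $C_0qp\le0.01$.

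For (e), expand the residuals in $Q$. This writes $Q$ as a known combination, with absolute coefficients summing to at most $(1+2R)^q$, of quantities
$$
\Bigl\langle a_{S'}\prod_{g\in U'}\theta^g_{i_g}\Bigr\rangle,\qquad S'\subseteq G_0,\quad U'\subseteq[q].
$$
At most $(1+2R)^q$ probes measure all of them. Hence $\widetilde O(m^2/\varepsilon^2)$ users give (e) with probability $0.99$. A trial is therefore good with probability at least $0.95$. Steps 2 and 3 concern a good trial.

*Step 2: the residuals are small.* Since $w\ge0$, the expression $\|b\|_w=\langle b^2\rangle^{1/2}$ is a Euclidean seminorm. Suppose $z$ lies in the cube, vanishes on $J$, and satisfies $vz=0$. By (a), $a(z_H)=a(z')$ for some $z'$ supported on $H'$ with $\|z'\|_\infty\le C_0$. Since $\hat M^\top z_H=0$,
$$
\|a(z_H)\|_w^2=z_H^\top Mz'=z_H^\top(M-\hat M)z'\le C_0\varepsilon .
$$
The same argument applies to $z_{H'}$, so
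$$
\|a(z)\|_w\le2\sqrt{C_0\varepsilon}. \tag{11}
$$

Let $J'$ consist of $J$ and all $u$ with $\gamma_u(v,G_g)>1$ for some $g\ge1$. By (a), (d) and (4),
$$
|J'|\le C,\qquad\sum_u\|c^g_u\|_\infty\le C,\qquad\sum_u\|r^g_u\|_\infty\le C. \tag{12}
$$

Take $y$ in the cube, vanishing on $J'$, and put $z=y-Z_g\sum_uy_uc^g_u$. Then $vz=0$ and $\|z\|_\infty\le C$. By (c), $z$ vanishes on $J$. So (11) gives $\|\sum_uy_ur^g_u\|_w\le C\sqrt\varepsilon$. Choose $y_u=\operatorname{sign}(r^g_{u,\ell})$ off $J'$, and then sum over $\ell$, to obtain
$$
\sum_{u\notin J'}\|r^g_u\|_w\le\sum_{u\notin J'}\sum_\ell\sqrt{w_\ell}\,|r^g_{u,\ell}|\le C\sqrt\varepsilon. \tag{13}
$$

*Step 3: thresholding.* By (e), $|\hat Q-Q|\le\min\{|Q|,2\varepsilon/m\}$. Fix $s$, $U$ and $i$ in (3), and sum over the tuples $(u_g)_{g\in U}$.

At most $Cm$ tuples have fewer than two indices outside $J'$. They contribute at most $C\varepsilon$. If $u_g,u_{g'}\notin J'$ for distinct $g,g'\in U$, Cauchy–Schwarz gives
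$$
|Q|\le C\,\|r^g_{u_g}\|_w\,\|r^{g'}_{u_{g'}}\|_w\prod_{g''\in U\setminus\{g,g'\}}\|r^{g''}_{u_{g''}}\|_\infty .
$$
By (12) and (13), these tuples also contribute at most $C\varepsilon$.

Summing the coefficients in (3) over the remaining indices costs a constant factor, by (12). The trial's estimates therefore have total absolute error at most $C\varepsilon$ over all $S\in\mathcal S$ inside $G_0$.

*Step 4: medians.* Fix $S\in\mathcal S$. A trial is good and has $S\subseteq G_0$ with probability at least $0.95-q^2p\ge0.94$. Since $|\mathcal S|\le(md+1)^q$, Hoeffding's inequality shows that, with probability at least $1-\delta$, such trials form a majority for every $S$. The error of the median is then at most the sum of their errors. Hence
$$
\sum_{S\in\mathcal S}|\hat F_S-F_S|\le\varepsilon':=C\varepsilon\log(m/\delta). \tag{14}
$$

*Step 5: fitting in polynomial time.* For each trial satisfying the observable condition (d), enumerate:

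- a set $\bar J$ of at most $C$ indices;
- weights $\bar w\in\varepsilon\mathbb Z^R$ with $\bar w\ge0$ and $\sum_\ell\bar w_\ell\le1$;
- vectors $\bar\theta_1,\dots,\bar\theta_{2R}$ and $(\bar a_u)_{u\in\bar J}$ in $\varepsilon\mathbb Z^R\cap[-B,B]^R$.

There are at most $(m/\varepsilon)^C$ choices. For $u\notin\bar J$, put $\bar a_u=\sum_ic^1_{u,i}\bar\theta_i$. Then $\sum_u\|\bar a_u\|_\infty\le C$.

Let $L_S(a')$ be the first-order Taylor expansion of $\bar w^\top a'_S$ at $\bar a$. Solve the linear program that minimizes $\sum_{S\in\mathcal S}|L_S(a')-\hat F_S|$ subject to
$$
\sum_u\|a'_u\|_\infty\le B,\qquad\sum_{u,\ell}\sqrt{\bar w_\ell}\,|a'_{u,\ell}-\bar a_{u,\ell}|\le C\sqrt\varepsilon .
$$
Every Taylor remainder term contains at least two factors $a'_u-\bar a_u$. The Cauchy–Schwarz bound of Step 3 therefore gives, for every feasible $a'$,
$$
\sum_{S\in\mathcal S}|L_S(a')-\bar w^\top a'_S|\le C\varepsilon .
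$$

In a good trial, consider $\bar J=J'$ and the guesses obtained by rounding $w$, $\theta^1_i$ and $(a_u)_{u\in J'}$ toward zero. The true $a$ is feasible by (12) and (13). Its objective is at most $\varepsilon'+C\varepsilon$, by (4) and (14). So one of the solutions has
$$
\sum_{S\in\mathcal S}|\bar w^\top a'_S-\hat F_S|\le\varepsilon'+C\varepsilon.
$$
Let $\hat T$ be given by the solution with the smallest such discrepancy. Lemma 1(ii) and (14) give $\|\hat T-T\|_\infty\le C\varepsilon'$.

*Step 6: maximizing the fit.* Build configurations one factor at a time. The $R$ partial products of a prefix lie in $[-e^B,e^B]^R$. After each factor, keep one prefix in each occupied cell of a grid of mesh $\varepsilon/m$. Exchanging two prefixes in one cell changes $\hat T$ by at most $e^B\varepsilon/m$, whatever the suffix. The best surviving configuration is thus within $e^B\varepsilon$ of $\max\hat T$, and it is found in polynomial time.

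Replacing $\varepsilon$ by $c\varepsilon/\log(m/\delta)$ completes the proof. ∎

### EC.2.2. Proof of Theorem 2

**Proof of (i).** In one trial, color the factors independently and uniformly with $100q^2$ colors. For a set $U$ of colors, put
$$
A_U\bigl((z_g)_{g\in U}\bigr)=\Bigl\langle\prod_{g\in U}a(z_g)\Bigr\rangle,
$$
where $z_g$ is supported on color $g$.

*First step.* For $1\le|U|\le R$, obtain $\hat A_U$ with unfolding ranks at most $R$ and $\|\hat A_U-A_U\|\le\varepsilon$. For $|U|\ge2$, use Proposition 1. For $|U|=1$, estimate all main effects to accuracy $\varepsilon/(md)$ by uniform randomization. The total cost is $\widetilde O(m^R/\varepsilon^2)$.

For each color $g$, stack the slot-$g$ unfoldings of all $\hat A_U$ with $g\in U$. The resulting map has rank at most $C$. Let $(Z_g,\Gamma_g)$ be its pair from Lemma 3. For $z$ in the cube, the vector $r=a(z-Z_g\Gamma_gz)$ satisfies
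$$
\Bigl|\Bigl\langle r\prod_{g'\in U'}a(z_{g'})\Bigr\rangle\Bigr|\le C\varepsilon \tag{15}
$$
whenever $g\notin U'$, $|U'|\le R-1$, and the $z_{g'}$ lie in the cube. Lemma 1(i) with $n=R$, together with (4), extends (15) to all $|U'|<q$. Telescoping over slots gives
$$
\bigl\|A_U-A_U\bigl((Z_g\Gamma_g\,\cdot)_{g\in U}\bigr)\bigr\|\le C\varepsilon\qquad(|U|\le q).
$$

*Second step.* For $|U|\le q$, estimate $A_U$ to accuracy $\varepsilon$ at every tuple of anchors. There are at most $C$ such values, so this costs $\widetilde O(\varepsilon^{-2})$ users. Composing them with the $\Gamma_g$ gives forms within $C\varepsilon$ of the $A_U$. The differences have unfolding ranks at most $C$. By Lemma 3, their absolute entries sum to at most $C\varepsilon$.

The entries of the $A_U$ are the $F_S$ for which $S$ has distinct colors. A given $S\in\mathcal S$ has distinct colors with probability at least $0.99$, and we can make each trial succeed with probability $0.99$. The median argument therefore gives (14) again. Choose $\hat T\in\mathcal C^\pm$ whose interactions are closest to $(\hat F_S)$ in $\ell_1$, and recommend its maximizer. Lemma 1(ii) and a rescaling of $\varepsilon$ finish the proof.

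**Proof of (ii).** We carry out both steps of each trial on separate parts of one uniformly randomized sample. Put $\chi(z)=\sum_uz_u\chi_u(x)$ and $s=|U|$. Then $Y\prod_{g\in U}\chi(z_g)$ is unbiased for $A_U((z_g)_g)$.

For arguments in the cube, the $\chi(z_g)$ are independent, are bounded by $2dm$, and have second moments at most $4d^2m$. Hence
$$
\mathbb E\Bigl|Y\prod_g\chi(z_g)\Bigr|^j\le C^jj!\,m^s\,m^{s(j-2)}\qquad(j\ge2).
$$
By Bernstein's inequality, with probability at least $1-2e^{-t}$, the mean of $n$ observations has error at most
$$
C\bigl(\sqrt{m^st/n}+m^st/n\bigr).
$$

The norm of a form is attained at one of at most $2^{md}$ tuples of sign vectors. Taking $t=Cm$ shows that $Cm^{s+1}/\varepsilon^2$ users estimate $A_U$ within $\varepsilon/2$ in norm. Passing to a nearest form with unfolding ranks at most $R$ at most doubles the error. So the first step costs $Cm^{R+1}/\varepsilon^2$ users.

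The second step involves at most $C$ tuples, chosen independently of its part of the sample. Taking $t=C$ and $s\le q$, it costs $Cm^{2R-1}/\varepsilon^2$ users. Since $R+1\le2R-1$, the claim follows. ∎

### EC.2.3. Proof of Theorem 3

Put $\kappa=\min\{1,\log K\}$ and $y_k(x)=\mathbf 1\{x_k=1\}-\mathbf 1\{x_k=2\}$. For $\sigma\in\{\pm1\}^m$ and $|t|\le\kappa$, define
$$
P_{\sigma,t}(x)=\prod_k\Bigl(1+\frac{t\sigma_ky_k}m\Bigr)=\sum_{j\ge0}t^jE_j,\qquad E_j=m^{-j}\sum_{|V|=j}\prod_{k\in V}\sigma_ky_k .
$$
These components satisfy Assumption 1. For fixed $x$ and uniform $\sigma$, the $E_j$ are orthogonal and
$$
\mathbb E_\sigma E_j^2\le m^{-j}/j!. \tag{16}
$$
Also, uniformly in $x$, $\sigma$ and $t$,
$$
P_{\sigma,t}(x)=e^{t\bar y}+O(1/m),\qquad\bar y=\frac1m\sum_k\sigma_ky_k. \tag{17}
$$

The Kullback–Leibler divergence from the experiment under $T$ to that under $T'$ is $\frac12\mathbb E_T\sum_{n=1}^N(T-T')^2(x_n)$. By Pinsker's and Jensen's inequalities, an average divergence of at most $1/2$ gives an average total variation distance of at most $1/2$.

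**(i)** We use Assouad's argument. Take $T=P_{\sigma,t}$ with $t=\min\{\kappa,m/(2e\sqrt N)\}$. Flipping one sign changes $T$ by at most $2et/m$, so the divergence is at most $1/2$. On average over $\sigma$, the recommendation then has $y_k\ne\sigma_k$ in at least $m/4$ factors. With $j$ such factors, the regret is at least
$$
(1+t/m)^m-(1+t/m)^{m-j}\ge jt/m.
$$
The average regret is therefore at least $t/4$.

**(ii)** For $i=1,\dots,R$, put $t_i=i\kappa/R$ and $\lambda_i=2^{-R}(-1)^{R-i}\binom Ri$. Let $\eta=\min\{1,\sqrt{m^R/N}\}$ and
$$
T_\sigma=\eta\sum_i\lambda_iP_{\sigma,t_i}\in\mathcal C^\pm,\qquad T_0\equiv\eta\sum_i\lambda_i .
$$
Finite differences give $\sum_i\lambda_it_i^j=0$ for $1\le j<R$. By (16), for every $x$,
$$
\mathbb E_\sigma(T_\sigma(x)-T_0)^2\le\eta^2m^{-R}. \tag{18}
$$
Put $\Delta=\sum_i\lambda_i(e^{t_i}-1)=2^{-R}(e^{\kappa/R}-1)^R>0$. By (17) at $\bar y=1$, we have $\max T_\sigma\ge T_0+\eta\Delta/2$ for large $m$.

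Under $T_0$, the assignments and the recommendation are independent of $\sigma$. By (18), the average divergence from $T_0$ to $T_\sigma$ is at most $1/2$. By (18) and Chebyshev's inequality, the event
$$
T_\sigma(\hat x)\le T_0+\eta\Delta/4
$$
has average probability at least $3/4$ under $T_0$ for large $m$. Its average probability under $T_\sigma$ is thus at least $1/4$. The average regret is at least $\eta\Delta/16$.

**(iii)** For $i=0,\dots,q$, put $t_i=\kappa(2i-q)/q$ and $\lambda_i=2^{1-q}\binom qi$. There are $R$ odd values of $i$, and their weights sum to one. Let $\eta=\min\{1,\sqrt{m^q/N}\}$ and
$$
T_\sigma=\eta\sum_{i\text{ odd}}\lambda_iP_{\sigma,t_i}\in\mathcal C^+ .
$$
Since $t_{q-i}=-t_i$, the tensor $T_{-\sigma}$ is the corresponding sum over even $i$. Thus $T_\sigma-T_{-\sigma}$ is a $q$-th finite difference in $t$, and it contains no $E_j$ with $j<q$. Since $q\ge3$, (16) gives
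$$
\mathbb E_\sigma(T_\sigma-T_{-\sigma})^2(x)\le4\eta^2\sum_{j\ge q}\frac{m^{-j}}{j!}\le\eta^2m^{-q}.
$$
A one-shot design chooses its assignments independently of $\sigma$. So the average divergence between $T_\sigma$ and $T_{-\sigma}$ is at most $1/2$.

Let $\psi(y)=\sum_{i\text{ odd}}\lambda_ie^{t_iy}$. On $[-1,1]$, the even convex function $\psi(y)+\psi(-y)$ is largest at $y=1$. By (17), the regrets of any $x$ under $T_\sigma$ and $T_{-\sigma}$ sum to at least
$$
\eta\bigl(\psi(1)-\psi(-1)-O(1/m)\bigr)=\eta\bigl(2\sinh^q(\kappa/q)-O(1/m)\bigr)\ge c\eta .
$$
The two expected regrets therefore sum to at least $c\eta$ times one minus the total variation distance. Averaging over $\sigma$ completes the proof. ∎

## EC.3. Proofs of the Lemmas

**Proof of Lemma 1.** (i) Expand the product from left to right. In each current term, write
$$
b_k=b_{k,j}\mathbf 1+(b_k-b_{k,j}\mathbf 1),
$$
where $j-1$ is the number of earlier factors of the second kind in that term. The $j$-th factor of the second kind vanishes in coordinate $j$. A term therefore vanishes as soon as it has $n$ such factors.

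The surviving terms are indexed by the sets $V$ of positions of the second kind, with $|V|<n$. Expanding such a term gives products over $U\subseteq V$, with coefficients at most $\prod_{k\notin U}\|b_k\|_\infty$ in absolute value. At most $2^{s-|U|}$ sets $V$ contain a given $U$.

(ii) Fix $x$, and concatenate $b_k=(a_{(k,x_k)},a'_{(k,x_k)})\in\mathbb R^{2R}$. Then
$$
T(x)-T'(x)=\sum_{V\subseteq[m]}(w,-w')^\top\prod_{k\in V}b_k .
$$
Apply (i) with $n=2R$ to each product. The total absolute coefficient of any $F_S-F'_S$ is at most $\prod_k(1+2\|b_k\|_\infty)\le e^{4B}$. ∎

**Proof of Lemma 2.** The interpolation formula of Riesz (1914) states that a trigonometric polynomial $f$ of degree at most $n$ satisfies
$$
f'(0)=\sum_{i=1}^{2n}\frac{(-1)^{i+1}f(\vartheta_i)}{4n\sin^2(\vartheta_i/2)},\qquad\vartheta_i=\frac{(2i-1)\pi}{2n}.
$$
The absolute values of the weights sum to $n$. Applying it to $\sin^j\vartheta$ gives a random pair $(t,\varsigma)\in[-1,1]\times\{\pm1\}$ with
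$$
n\,\mathbb E[\varsigma t^j]=\mathbf 1\{j=1\}\qquad(0\le j\le n).
$$

Draw an independent pair $(t_g,\varsigma_g)$ for each $g$, and put $W=\prod_g2dn\varsigma_g$. Given these pairs, assign the factors independently. Factor $k\in G_g$ takes level $i$ with probability
$$
\frac1d+\frac{t_g}{2d}\bigl(z_{g,(k,i)}-\bar z_{g,k}\bigr),
$$
where $\bar z_{g,k}$ is the average over levels. All other factors are uniform.

For a uniform factor, $\mathbb E[\chi_{(k,i)}(x)(\mathbf 1+a_{(k,x_k)})]=a_{(k,i)}$. Hence $\mathbb E[WY\chi_S]=\langle b_1\cdots b_sa_S\rangle$, where
$$
b_g=2dn\,\mathbb E\Bigl[\varsigma\prod_{k\in G_g}\Bigl(\mathbf 1+\frac t{2d}\sum_iz_{g,(k,i)}a_{(k,i)}\Bigr)\Bigr].
$$
By (4), the coefficient of $t^j$ in this product has sup norm at most $B^j/j!$. Therefore
$$
\|b_g-a(z_g)\|_\infty\le2dn\sum_{j>n}B^j/j!.
$$
Taking $n=\lceil C\log(2/\tau)\rceil$ proves the claim. ∎

**Proof of Lemma 3.** Let $\rho$ be the rank of $v$. Choose $z_1,\dots,z_\rho$ in the cube to maximize $|\det(vz_1,\dots,vz_\rho)|$, computed in the range of $v$. Let $\Gamma z$ be the coordinates of $vz$ in this basis. By Cramer's rule they lie in $[-1,1]$ for $z$ in the cube. Pad with zeros to reach size $D$.

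The maximum is attained at vertices of the zonotope $v(\text{cube})$. These can be listed in polynomial time for fixed $D$.

For the last assertion, apply the construction to each unfolding, so that $A=A(Z_1\Gamma_1\cdot,\dots,Z_s\Gamma_s\cdot)$. This writes $A$ as a sum of $D^s$ outer products of rows of the $\Gamma_g$. Each row has $\ell_1$ norm at most one, and each coefficient is at most $\|A\|$ in absolute value. ∎

**Proof of Lemma 4.** Let $V$ be the row space of $v$. By duality, $\gamma_u(v,G)\le t$ if and only if $|y_u|\le t\|y_G\|_1$ for all $y\in V$. For each factor $k$, put
$$
s_k=\sup_{y\in V}\frac{\|y_{\{k\}}\|_1}{\|y_{G\cup\{k\}}\|_1},\qquad\text{with }0/0=0.
$$
If $s_k\le1/2$, then $\|y_{\{k\}}\|_1\le2s_k\|y_G\|_1$ on $V$. So in all cases $\min\{1,\gamma_{(k,i)}(v,G)\}\le2s_k$.

Apply Lemma 3 to $v$ restricted to $G$. For $y\in V$, it gives $y_G=\Gamma^\top Z^\top y_G$. Hence $|y_u|\le\|y_G\|_1\sum_i|\Gamma_{iu}|$ for $u\in G$, and so $\sum_{k\in G}s_k\le D$.

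The variable $s_k$ is independent of whether $k\in G$. Therefore
$$
p\,\mathbb E\sum_ks_k=\mathbb E\sum_{k\in G}s_k\le D.
$$
Summing over the $d$ levels of each factor completes the proof. ∎
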